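# Exact Hierarchical Search in Perturbed Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of exact hierarchical search grows with the number of stages in a processing pipeline. The $D$ stages form a tree, and each has $b^m$ states arranged in a hierarchy of depth $m$. We assume that interaction costs between adjacent stages vary by at most $L\theta^k$ within an abstract state of depth $k$. Each such abstract state also receives an independent perturbation of scale $\sigma\theta^k$ with bounded hazard rate, such as exponential or Laplace noise. The costs are otherwise arbitrary. We fix $b$ and $\theta<1$, and write $\lambda=L/\sigma\ge 2$ and $\gamma=\log b/\log(1/\theta)$.

The hierarchical A\* algorithm of Felzenszwalb and McAllester expands $O(mD(\lambda D)^\gamma)$ statements in expectation. For deep hierarchies this is tight, even on chains. We give an exact algorithm for chains that takes expected time $\lambda^{O(\lambda)}mD$, given the least data cost in each abstract state. For fixed $\lambda$ this is the cost of a beam search of constant width. The same bound is impossible when rules have two antecedents. If $\lambda\ge C\log\log D$ and $m\ge C\log D$, there are binary trees on which every exact algorithm that reads interaction costs through minima over abstract states needs $\Omega(D^{1+\gamma/2-\epsilon})$ expected queries, where $C$ depends on $\epsilon$.

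## 1. Introduction

We consider inference problems in which several processing stages each choose one of many states, and the choices must be optimized jointly. Decoding a hidden Markov model is an example where the stages form a chain. Matching a part-based model to an image is an example where they form a tree. Both are lightest derivation problems in the sense of Felzenszwalb and McAllester (2007).

Those authors introduced HA\*LD, an algorithm that uses contexts at each level of an abstraction hierarchy to guide search at the next level. They proved that it expands at most $2K$ items, where $K$ counts the statements whose priority is at most the optimal weight. Their analysis does not say when $K$ is small. They also observed that admissible heuristics tend to make the early stages of a pipeline produce too many derivations. As a remedy they proposed inadmissible heuristics, which behave like beam search but lose the guarantee of optimality.

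We ask whether this sacrifice is necessary. Call the work done per stage and per level the *width* of a search. Must the width of an exact search grow with the number of stages?

We answer this question in a smoothed model (Spielman & Teng, 2004). An adversary chooses the costs, subject to a continuity condition on the interactions. Independent noise is then added at every level of the hierarchy. With the parameters of the abstract, the expected widths are as follows.

| Method | Stages | Expected width |
|---|---|---|
| HA\*LD (Theorems 2 and 3) | any pipeline | $O((\lambda D)^\gamma)$, attained on chains when $m$ is large |
| Anchored search (Theorem 9) | chain | $\lambda^{O(\lambda)}$, for all $D$ and $m$ |
| Any exact method that queries abstract costs (Theorem 12) | some binary trees | $\Omega(D^{\gamma/2-\epsilon})$, if $\lambda\ge C\log\log D$ and $m\ge C\log D$ |

On chains, the growth in width is a property of HA\*LD that another algorithm can avoid. On trees it can be a property of the problem. For $\lambda=C\log\log D$, chains can be solved with width $D^{o(1)}$, while binary trees require polynomial width. A\* and its abstractions extend from shortest paths to lightest derivations, but this running time guarantee does not.

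Probabilistic analysis of heuristic search goes back at least to the random trees of Karp and Pearl (1983). The closest analysis to ours is that of Grill, Valko, and Munos (2018). They maximize a Brownian motion to accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ evaluations, using hierarchical bounds. This is analogous to one stage with no adversarial costs. We know of no earlier bound for coupled stages that gives an exact search a width independent of both the number of stages and the number of states, without convexity or weak interactions.

### 1.1 Accumulated Error

An abstraction of depth $k$ underestimates each interaction by about $L\theta^k$. HA\*LD compares weights of complete derivations, so the errors of all $D$ stages are available to excuse a poor choice at any one stage. Its width grows for this reason.

Our algorithm looks for stages whose abstract state is already certain. We call them anchors. Cutting a chain at an anchor introduces an error of only $O(L\theta^k)$, so each piece can be pruned separately. The main technical result is that long runs without an anchor are rare, uniformly over all levels. This holds even when the noise is much weaker than the interactions.

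In a tree, one choice at the root can be copied to all of the leaves. The noise at the leaves largely cancels, while the possible abstraction errors add up. This is the source of our lower bound.

### 1.2 Overview

Section 2 defines the model. In Section 3 we analyze HA\*LD. Section 4 describes anchored search and proves its correctness, and Section 5 bounds its running time. In Section 6 we prove the lower bound for trees. Section 7 discusses related methods, and Section 8 concludes.

## 2. Perturbed Pipelines

A *pipeline* is a rooted tree of $D$ stages, each with at most two children. It is a *chain* if no stage has two children. A *state* is a string of $m\ge1$ digits from $\{0,\ldots,b-1\}$, where $b\ge2$. There are $N=b^m$ states.

Stage $i$ has a data cost $u_i(x)\in\mathbb R\cup\{\infty\}$, which is finite for at least one state. For each child $j$ of $i$ there is a finite interaction cost $c_{ij}(x,y)$. A stage $i$ with children $j_1,\ldots,j_n$ has the rules

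$$\mathit{state}(j_1,y_1),\ldots,\mathit{state}(j_n,y_n)\rightarrow_v \mathit{state}(i,x),\qquad v=u_i(x)+\sum_{a=1}^n c_{ij_a}(x,y_a).$$

Rules of infinite weight are omitted. Any statement about the root derives *goal* by a rule of weight zero. A derivation of *goal* is therefore an *assignment* $x=(x_1,\ldots,x_D)$, with weight

$$w(x)=\sum_i u_i(x_i)+\sum_{ij}c_{ij}(x_i,x_j).$$

Let $x^*$ be a lightest assignment and let $w^*$ be its weight. The *excess* of an assignment $y$ is $\operatorname{exc}(y)=w(y)-w^*$.

### 2.1 Abstractions

A *cell* of depth $k$ consists of the states with a given prefix of length $k$. We write $x|k$ for the cell of depth $k$ that contains $x$. Depth $0$ is the most abstract level and depth $m$ is the concrete level.

The abstraction of depth $k$ replaces states by cells. The weight of an abstract rule is the least weight of a concrete rule that maps to it. HA\*LD needs non-negative rule weights, which we obtain by adding a constant to each $u_i$. This shifts all derivations of *goal*, at all depths, by the same amount.

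**Definition 1 (Regular pipeline).** Let $L>0$ and $0<\theta<1$. A pipeline is *regular* if, for $0\le k\le m$, each $c_{ij}$ changes by at most $L\theta^k$ when one of its arguments moves within a cell of depth $k$.

Regularity places no restriction on data costs. It does exclude hard constraints between stages.

For example, let the states be grid points in $[0,1]^d$ and let the cells be dyadic cubes. If the interactions are Hölder continuous with exponent $H$, then $b=2^d$, $\theta=2^{-H}$ and $\gamma=d/H$. Tracking a point in an image with a Lipschitz motion cost gives $\gamma=2$.

### 2.2 Perturbations

**Definition 2 (Perturbed pipeline).** Start with any regular pipeline, with data costs $\bar u_i$, and set

$$u_i(x)=\bar u_i(x)-\sigma\sum_{k=1}^m\theta^kX_{i,x|k}.$$

The *bonuses* $X_{i,A}$ are independent real random variables satisfying

$$\Pr(X>t+s)\ge e^{-s}\Pr(X>t)\qquad\text{for all }t\in\mathbb R,\ s\ge0.\tag{1}$$

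The standard exponential, Laplace, logistic and Gumbel distributions satisfy (1). Gaussian and bounded distributions do not. Condition (1) rules out atoms, so $x^*$ is almost surely unique.

Increasing $L$ preserves regularity, so we assume $\lambda=L/\sigma\ge2$. Implicit constants depend only on $b$ and $\theta$ unless we say otherwise. Note that $b^h=(\theta^{-h})^\gamma$.

The *gap* of a cell $A$ at stage $i$ is the least excess of an assignment $y$ with $y_i\in A$. The next lemma is a form of isolation (Mulmuley, Vazirani, & Vazirani, 1987). Its proof is the order statistics argument used for exponential shifts by Miller, Peng, Vladu, and Xu (2015).

**Lemma 1.** *Fix a stage, a depth $k\ge1$ and $s>0$. Let $n$ be the number of cells of depth $k$ with gap at most $s\sigma\theta^k$. Then $\Pr(n>j)\le(1-e^{-s})^j$ for all $j\ge0$. In particular $\mathbb E[n]\le e^s$.*

*Proof.* Fix all bonuses except those of depth $k$ at this stage, and discard the cells of infinite gap. The lightest assignment through $A$ has weight $-\sigma\theta^k(a_A+X_A)$ for a constant $a_A$. The scores $a_A+X_A$ are independent. We may assume that $j\ge1$ and that there are more than $j$ scores.

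Condition on the set of cells with the $j$ highest scores, and on the values of all other scores. Let $\tau$ be the largest of these other values. The top $j$ scores are now independent, and each is conditioned to exceed $\tau$. If $n>j$ then all of them are at most $\tau+s$. By (1) this has probability at most $(1-e^{-s})^j$. ∎

## 3. The Width of HA\*LD

Let $\ell(C)$ and $\ell(\mathit{context}(C))$ be the weights of a lightest derivation and a lightest context of a statement $C$, at its own depth. HA\*LD gives $C$ the priority

$$p(C)=\ell(C)+\ell(\mathit{context}(\mathit{abs}(C))),$$

where the second term is zero at depth $0$. We use two consequences of Theorem 5 of Felzenszwalb and McAllester (2007). Before it solves the concrete problem, HA\*LD expands every statement with $p(C)<w^*$. It expands at most $2K$ statements and contexts, where $K$ counts the statements with $p(C)\le w^*$.

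Let $f(C)=\ell(C)+\ell(\mathit{context}(C))$ be the weight of a lightest derivation of the goal that uses $C$. Abstraction does not increase weights. Hence $p(C)\le f(C)$, and at positive depths $f(\mathit{abs}(C))\le p(C)$.

**Theorem 2.** *On every perturbed pipeline, HA\*LD makes $O(mD(\lambda D)^\gamma)$ expansions in expectation.*

*Proof.* Take an abstract derivation of depth $k$, and choose in each of its cells a state of least data cost. Each interaction varies by at most $2L\theta^k$ over a pair of cells. The resulting assignment is therefore heavier than the abstract derivation by at most $2DL\theta^k$.

Suppose $C=\mathit{state}(i,A)$ has depth $k\ge1$ and $p(C)\le w^*$. Then $f(\mathit{abs}(C))\le w^*$, so the parent cell of $A$ has gap at most $2DL\theta^{k-1}$.

Let $h=\lceil\log_{1/\theta}(2\lambda D)\rceil$ and $j=k-1-h$. If $j\ge1$, the ancestor of $A$ at depth $j$ has gap at most $\sigma\theta^j$. By Lemma 1 the expected number of such ancestors is at most $e$, and each contains $b^{h+1}$ cells of depth $k$. If $j\le0$ there are at most $b^{h+1}$ cells of depth $k$ in total. Summing over stages and depths gives $\mathbb E[K]=O(mDb^h)$. ∎

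The bound is attained on a problem in which the stages are actually independent, but the abstraction hides this fact.

**Theorem 3.** *Let $D$ be sufficiently large and let $m\ge2\log_{1/\theta}(\lambda D)$. There is a perturbed chain with standard exponential bonuses on which HA\*LD makes $\Omega(mD(\lambda D)^\gamma)$ expansions in expectation.*

*Proof.* Let stage $i-1$ be the child of stage $i$. Define

$$\phi(x)=(1-\theta)L\sum_{k=1}^m\theta^{k-1}\,\mathbf 1[\text{digit }k\text{ of }x\text{ is nonzero}].$$

Set $c_{i,i-1}(x,y)=\phi(y)$. Set $\bar u_i=-\phi$ for $i<D$, and $\bar u_D=0$. This chain is regular, and $w(x)=-\sum_iY_i(x_i)$ with $Y_i(x)=\sigma\sum_k\theta^kX_{i,x|k}$. The states $x_i^*$ are independent and, by symmetry, uniformly distributed.

We first show that $\mathbb E[X_{i,x_i^*|j}]=O(1)$ for every $j$. Let $Y'$ be $Y_i$ without its term of depth $j$. For a cell $A$ of depth $j$, put

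$$g_A=\frac{\max Y'-\max_AY'}{\sigma\theta^j}.$$

Bonuses are non-negative, so $x_i^*\in A$ implies $X_{i,A}\ge g_A$. Since $X_{i,A}$ is independent of $g_A$,

$$\mathbb E[X_{i,x_i^*|j}]\le\mathbb E\sum_A(1+g_A)e^{-g_A}.$$

For $r\ge1$, the expected number of cells with $g_A\le\theta^{-r}$ is at most $eb^r$. This is trivial for $r\ge j$. Otherwise it follows by applying Lemma 1 to $Y'$ at depth $j-r$, since that proof uses only the bonuses of one depth. The expectation above is thus at most

$$eb+\sum_{r\ge1}eb^{r+1}(1+\theta^{-r})e^{-\theta^{-r}}=O(1).$$

Consequently there is a constant $C_0\ge1$ such that $R_{i,j}=\sigma\sum_{k>j}\theta^kX_{i,x_i^*|k}$ has mean at most $C_0\sigma\theta^j$.

Let $h$ be the largest integer with $16C_0\theta^{-h}<(1-\theta)\lambda D$. Then $0\le h\le m/2$ and $b^h=\Omega((\lambda D)^\gamma)$. Fix a stage $i$ and a depth $k$ with $h\le k<m$. Let $Z$ count the stages $j\notin\{i,D\}$ for which digit $k+1$ of $x_j^*$ is nonzero. With probability at least $1/2$ we have $Z\ge D/4$. By Markov's inequality, with probability at least $1/4$ we have both this and $R_{i,k-h}\le4C_0\sigma\theta^{k-h}$.

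Suppose both hold, and let $A$ be any cell of depth $k$ inside $x_i^*|(k-h)$. Moving $x_i^*$ into $A$ raises the weight by at most $R_{i,k-h}$. Abstracting this assignment to depth $k$ lowers its weight by at least $(1-\theta)L\theta^kZ$, since each $\phi(x_j^*)$ is replaced by its minimum over a cell. By the choice of $h$ we get $f(\mathit{state}(i,A))<w^*$. So all $b^h$ of these statements are expanded. Summing over $i$ and $k$ proves the theorem. ∎

## 4. Anchored Search

In this section and the next the pipeline is a chain. We number its stages in order and write $c_i(x_{i-1},x_i)$ for the interactions.

The algorithm knows $L$ and $\theta$, but nothing about the noise. We charge unit time for an arithmetic operation, for evaluating $c_i$ at a pair of states, and for looking up $u_i(A)=\min_{x\in A}u_i(x)$. If these minima are not supplied, they can be computed in $O(DN)$ time, which is the time needed to read the data costs. The *representative* of a cell is its prefix padded with zeros.

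**Definition 3 (Anchored search).** The algorithm runs rounds $k=0,\ldots,m$. At the start of round $k$, each stage $i$ has a set $S_i$ of cells of depth $k$. Initially $S_i$ contains the single cell of depth $0$. Round $k$ proceeds as follows.

1. Call $i$ an *anchor* if $|S_i|=1$. Cut the chain after each anchor to form *blocks*, and apply the remaining steps to each block $B=[s,t]$.
2. Let $a$ be the representative of the cell in $S_{s-1}$. Define
$$w_B(x)=c_s(a,x_s)+\sum_{i=s}^tu_i(x_i)+\sum_{i=s+1}^tc_i(x_{i-1},x_i),$$
omitting the first term if $s=1$.
3. If $k=m$, minimize $w_B$ over the states in the sets $S_i$ by dynamic programming. Output the minimizer and skip the remaining steps.
4. Split the cells of each $S_i$ into cells of depth $k'=\min(m,\,k+1+\lceil\log_{1/\theta}|B|\rceil)$. For a sequence $A=(A_s,\ldots,A_t)$ of such cells, define $\hat w(A)$ like $w_B$. Use $u_i(A_i)$ for the data costs, and evaluate the interactions at representatives.
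5. By forward and backward dynamic programming, find every cell that lies on a sequence with $\hat w(A)\le\min\hat w+8L\theta^k$. The ancestors of these cells at depth $k+1$ form the sets $S_i$ of the next round.

The threshold in step 5 does not depend on $D$. Put $\kappa=16L/\theta$, and call a cell of depth $k$ *live* if its gap is at most $\kappa\theta^k$.

**Lemma 4.** *On every regular chain, at the start of round $k$, the set $S_i$ contains $x_i^*|k$ and contains only live cells. The algorithm outputs a lightest assignment.*

*Proof.* The invariant holds for $k=0$. Assume it for some $k<m$, fix a block $B$, and put $\varepsilon=L\theta^k$.

Let $y$ be an assignment of finite weight that equals $x^*$ outside $B$ and has its states in the cells of the sets $S_i$. Then

$$\bigl|\operatorname{exc}(y)-(w_B(y)-w_B(x^*))\bigr|\le4\varepsilon.\tag{2}$$

Indeed, replacing $x_{s-1}^*$ by $a$ changes $c_s$ by at most $\varepsilon$ for each of the two assignments. If $t<D$ then $t$ is an anchor, so the two values of $c_{t+1}$ differ by at most $\varepsilon$.

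For a cell sequence $A$, let $x(A)$ consist of states of least data cost in its cells. Using representatives changes each of at most $|B|$ interactions by at most $2L\theta^{k'}$, and changes nothing if $k'=m$. Hence

$$\hat w(A)\le w_B(x)+2\varepsilon\ \text{ for all }x\text{ in }A,\qquad w_B(x(A))\le\hat w(A)+2\varepsilon.$$

Let $A^*$ be the sequence containing $x^*$, and let $A^\circ$ minimize $\hat w$. Excesses are non-negative, so (2) gives

$$\hat w(A^*)\le w_B(x^*)+2\varepsilon\le w_B(x(A^\circ))+6\varepsilon\le\hat w(A^\circ)+8\varepsilon.$$

Thus the cells of $x^*$ are kept.

Conversely, suppose $A$ passes the test in step 5. Then

$$w_B(x(A))\le\hat w(A^*)+10\varepsilon\le w_B(x^*)+12\varepsilon.$$

By (2), inserting $x(A)$ into $x^*$ gives excess at most $16\varepsilon=\kappa\theta^{k+1}$. So every cell that is kept is live.

In round $m$ each anchor has a single state. Then $w=\sum_Bw_B$ on the remaining assignments, and these include $x^*$. ∎

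## 5. Settled Stages

Call a stage *$k$-settled* if it has only one live cell of depth $k$. By Lemma 4, such a stage is an anchor in round $k$.

Lemma 1 shows that each stage is settled with probability at least $e^{-\kappa/\sigma}$. This does not yet make the blocks short. The events are dependent, and a single assignment of small excess can unsettle a long interval. We now show that this is rare.

Fix an assignment $p$ with $\Pr(x^*=p)>0$. Until the end of the proof of Theorem 8 we condition on $x^*=p$, and regard $\operatorname{exc}(y)=w(y)-w(p)$ as a function of the bonuses. We say that $y$ *$j$-agrees* at $i$ if $y_i|j=p_i|j$. For $j\le0$ this always holds. Set

$$\Lambda=20L/\theta\ \ge\ \kappa+4L,\qquad \mu=\frac{\Lambda}{\sigma\theta}=\frac{20\lambda}{\theta^2}.$$

**Lemma 5 (Exchange).** *Let $\operatorname{exc}(y)\le\kappa\theta^k$. Suppose $y$ $j$-agrees at stages $s\le t$, where $0\le j\le k$. Let $y'$ equal $y$ on $[s,t]$ and $p$ elsewhere. Then $\operatorname{exc}(y')\le\Lambda\theta^j$.*

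*Proof.* Let $y''$ equal $p$ on $[s,t]$ and $y$ elsewhere. In $w(y')+w(y'')-w(y)-w(p)$, everything cancels except the interactions across the ends of the interval. If $s>1$ the left end contributes

$$[c_s(p_{s-1},y_s)-c_s(p_{s-1},p_s)]+[c_s(y_{s-1},p_s)-c_s(y_{s-1},y_s)]\le2L\theta^j.$$

The right end is bounded in the same way. Since $w(y'')\ge w(p)$, we get $\operatorname{exc}(y')\le\operatorname{exc}(y)+4L\theta^j$. ∎

The next lemma recovers a form of independence. It uses Harris's inequality (Harris, 1960), which says that two increasing events in independent real random variables are non-negatively correlated.

**Lemma 6 (Slack).** *Fix a depth $j\ge1$, disjoint intervals $J_1,\ldots,J_n$ and stages $i_a\in J_a$. Let $Z_a$ be a fixed set of assignments that equal $p$ outside $J_a$ and do not $j$-agree at $i_a$. Put $g_a=\min_{z\in Z_a}\operatorname{exc}(z)$ and $\xi_a=X_{i_a,p_{i_a}|j}$.*

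*Given $x^*=p$ and all bonuses other than $\xi_1,\ldots,\xi_n$, the vector $(g_a/(\sigma\theta^j))_a$ stochastically dominates $n$ independent standard exponential variables.*

*Proof.* We can discard indices with $g_a=\infty$. An assignment in $Z_a$ does not receive the bonus $\xi_a$. Like $p$, it receives $\xi_{a'}$ for every $a'\ne a$. Hence $g_a=\sigma\theta^j(\xi_a-\tau_a)$, where $\tau_a$ depends only on the fixed bonuses.

First condition only on $\xi_a>\tau_a$ for all $a$. The variables $\xi_a-\tau_a$ are then independent, and by (1) each dominates a standard exponential variable. The event that $p$ is the unique optimum implies these inequalities, and it is increasing in $\xi$. By Harris's inequality, conditioning on it as well cannot lower the probability of any increasing event. ∎

For $j\ge1$, consider the assignments that differ from $p$ only at stage $i$, and that $(j-1)$-agree but do not $j$-agree there. Call $i$ *$j$-sharp* if all of them have excess greater than $\Lambda\theta^{j-1}=\mu\sigma\theta^j$. This property depends only on bonuses of depth at least $j$. For $j\le0$ we call every stage $j$-sharp.

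Lemma 5 with $s=t=i$ gives the following implication, for $j\le k$ and $\operatorname{exc}(y)\le\kappa\theta^k$:

$$i\text{ is }j\text{-sharp and }y\ (j-1)\text{-agrees at }i\quad\Longrightarrow\quad y\ j\text{-agrees at }i.\tag{3}$$

**Lemma 7.** *Fix $t$ stages and $d$ consecutive depths, none greater than $m$. The probability that no stage among these is sharp at all $d$ depths is at most $\exp(-te^{-\mu d})$.*

*Proof.* Examine the depths from deepest to shallowest, and discard a stage as soon as it fails to be sharp. When we reach depth $j\ge1$, the set of remaining stages is determined by bonuses of depth greater than $j$. Apply Lemma 6 with each remaining stage as an interval. If $n$ stages remain, the number that survive dominates a binomial variable with parameters $n$ and $e^{-\mu}$. By induction, the final number dominates a binomial variable with parameters $t$ and $e^{-\mu d}$. ∎

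Sharp stages pull a competing assignment toward $p$, provided it is already close. Lemma 5 lets us carry this closeness to nearby stages. The next proof alternates these two steps. The number of alternations does not depend on $m$.

**Theorem 8.** *Fix $q\ge1$. In a perturbed chain, for any depth $k$ and any $T$ consecutive stages, the probability that none of them is $k$-settled is at most $\lambda^{O(\lambda)}T^{-q}$. The implicit constant depends only on $q$ and $\theta$.*

*Proof.* Let $n=\lceil3q\mu/\ln(1/\theta)\rceil$. Let $r\ge1$ be an integer, to be chosen later. Put

$$t=\lfloor ne^{3\mu r}\rfloor,\qquad k_s=k-(n-s)r\quad(-1\le s\le n).$$

Call a stage *$s$-good* if every assignment of excess at most $\kappa\theta^k$ $k_s$-agrees there. An $n$-good stage is $k$-settled.

We define a nested family of intervals. An interval of rank $0$ is a single stage. An interval of rank $s\ge1$ consists of $n$ consecutive *groups*. Each group consists of an interval of rank $s-1$, then $t$ *middle* stages, then another interval of rank $s-1$. By induction, an interval of rank $n$ has length at most $(3n)^nt\le(3n)^{n+1}e^{3\mu r}$. Its construction uses at most $2(2n)^n$ intervals of all ranks.

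We give each interval a failure event. We will show that if none of them occurs, then each interval of rank $s$ contains an $s$-good stage.

An interval of rank $0$ fails if its stage is not $0$-good. This is impossible when $k_0\le0$. Otherwise we apply Lemma 6 with the whole chain as the only interval. The failure probability is at most $\kappa\theta^k/(\sigma\theta^{k_0})\le\mu\theta^{nr}$.

Now take an interval of rank $s\ge1$, with groups $J_1,\ldots,J_n$. Let $i_a$ be the first middle stage of $J_a$ that is $j$-sharp for all $k_{s-2}<j\le k_s$. The interval fails if some $i_a$ does not exist. We have $te^{-2\mu r}\ge n\mu r$ and $\mu\ge\ln(1/\theta)$. By Lemma 7, this failure has probability at most $n\theta^{nr}$.

If all $i_a$ exist, let $g_a$ be the least excess of an assignment that equals $p$ outside $J_a$ and does not $k_{s-2}$-agree at $i_a$. The interval also fails if

$$g_a\le\Lambda\theta^{k_{s-1}}\quad\text{for every }a.$$

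This is impossible when $k_{s-2}\le0$, since then $g_a=\infty$. Otherwise, the stages $i_a$ are determined by bonuses deeper than $k_{s-2}$. We may condition on those bonuses and apply Lemma 6 at depth $k_{s-2}$. The failure probability is at most $(\Lambda\theta^r/\sigma)^n\le\mu^n\theta^{nr}$.

Suppose nothing fails, and assume the claim for rank $s-1$. In an interval of rank $s$, choose a group with $g_a>\Lambda\theta^{k_{s-1}}$. This group has an $(s-1)$-good stage on each side of $i_a$. Let $\operatorname{exc}(y)\le\kappa\theta^k$, and apply Lemma 5 between these two stages. We obtain an assignment of excess less than $g_a$ that equals $p$ outside $J_a$ and equals $y$ at $i_a$. Hence $y$ $k_{s-2}$-agrees at $i_a$. Repeated use of (3) shows that $y$ $k_s$-agrees there. So $i_a$ is $s$-good, which proves the claim.

By the union bound and $n\le\mu^n$, an interval of rank $n$ lacks a settled stage with probability at most

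$$4(2n\mu)^n\theta^{nr}\le4(2n\mu)^ne^{-3q\mu r}.$$

Let $r$ be the largest integer with $(3n)^{n+1}e^{3\mu r}\le T$. If $r\ge1$, an interval of rank $n$ fits in the given stages. The probability in the theorem is then at most

$$4(2n\mu)^n\left(\frac{(3n)^{n+1}e^{3\mu}}{T}\right)^q.$$

If $r<1$ this expression exceeds one, so the bound still holds. It does not depend on $p$, and both $n$ and $\mu$ are $O(\lambda)$. ∎

### 5.1 Running Time

**Theorem 9.** *Anchored search is exact on every regular chain. Given the minima $u_i(A)$, its expected running time on every perturbed chain is $\lambda^{O(\lambda)}mD$. For fixed $b$, $\theta$ and $\lambda$ this is $O(D\log N)$.*

*Proof.* Exactness is Lemma 4. Round $0$ takes $O(D)$ time. Fix a round $k\ge1$. Let $n_i$ be the number of live cells of depth $k$ at stage $i$, and let $T_i$ be the length of the block containing $i$.

Stage $i$ has at most $b^2n_iT_i^\gamma$ cells after splitting. The dynamic program examines pairs of cells at adjacent stages of a block. Since $2n_in_{i+1}\le n_i^2+n_{i+1}^2$, the round takes time $O(\sum_in_i^2T_i^{2\gamma})$.

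Lemma 1 gives $\mathbb E[n_i^4]\le e^{O(\lambda)}$. Only the last stage of a block can be settled. So if $T_i\ge2T+2$, one of $[i-T,i-1]$ and $[i+1,i+T]$ lies in the chain and has no settled stage. Theorem 8 with $q=4\gamma+2$ then gives $\mathbb E[T_i^{4\gamma}]\le\lambda^{O(\lambda)}$.

By the Cauchy–Schwarz inequality, $\mathbb E[n_i^2T_i^{2\gamma}]\le\lambda^{O(\lambda)}$. Summing over stages and rounds completes the proof. ∎

Without noise, an exact algorithm needs $\Omega(DN^2)$ evaluations of the interactions. If all costs are zero, any unread entry off the returned assignment could be lowered slightly without violating regularity.

### 5.2 The Range of Feedback

Theorem 8 also limits how far information must travel before a stage can safely commit to a state.

**Corollary 10.** *Fix $\lambda$, $\epsilon>0$ and $q\ge1$, and let $i$ be a stage of a perturbed chain. The following holds with probability $1-O(m^{-q})$, where the constant also depends on these three parameters. Anchored search returns $x_i^*$ at stage $i$ on every regular chain of the same length that has the same costs within distance $(m+1)\lceil m^\epsilon\rceil$ of $i$.*

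*Proof.* Put $T=\lceil m^\epsilon\rceil$. Apply Theorem 8 with a sufficiently large exponent, and take a union bound over $O(m^2T)$ choices of depth and interval. With the stated probability, every $T$ consecutive stages in the given range contain a $k$-settled stage, for every $k$.

The result of a round at a stage depends only on its block and the preceding anchor. By induction, the two runs start round $k$ with the same sets $S_j$ for all $|j-i|\le(m+1-k)T$. In round $m$ they therefore solve the same problem on the block containing $i$. ∎

## 6. Branching Pipelines

Now we show that Theorem 9 does not extend to rules with two antecedents.

We give the algorithm all data costs for free. A *query* asks for the minimum of one interaction over a pair of cells. It may instead ask for the least weight of a rule at one stage, given a cell for that stage and for each child. The cells may have any depths, so queries include point evaluations and all abstract rule weights. An algorithm, possibly randomized, is *exact* if it always returns a lightest assignment on every regular pipeline.

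### 6.1 Construction

Fix $0<\delta<1/2$. Constants in this section may also depend on $\delta$. Take a complete binary tree of large height $h$, so that $D=2^{h+1}-1$.

Define $a$ by $\theta^a=2^{-1/2-\delta}$, and put $s_t=\lceil at\rceil$. Let $n$ be the largest integer with $2^h\theta^{s_h+n}\ge8$. Then

$$s_h+n=O(\log D),\qquad b^n=\Omega\bigl(D^{\gamma(1/2-\delta)}\bigr).$$

We assume $m\ge s_h+n+1$.

At a stage at distance $t$ from the root, the *label* of a state consists of digits $s_t+1,\ldots,s_t+n$. The cost $\bar u_i$ is zero if all other digits are zero, and infinite otherwise. Thus each stage has one allowed state for each label.

For distinct labels, let $d(z,z')=\theta^l$, where $l$ is the length of their longest common prefix. Let $d(z,z)=0$. This is a metric. If a child at distance $t$ has label $z'$ and its parent has label $z$, their interaction costs

$$\tfrac12L\theta^{s_t}d(z,z').$$

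If the child is a leaf and digit $s_h+n+1$ of its state is zero, the interaction also includes a *surcharge* $\alpha=\frac12L\theta^{s_h+n}$. Every allowed leaf state pays the surcharge.

Each of these two terms changes by at most $L\theta^k/2$ when an argument moves within a cell of depth $k$. So the pipeline is regular. We perturb it with standard exponential bonuses.

Let $M_i(z)$ be the weight of a lightest derivation of the allowed state with label $z$ at stage $i$. For a prefix $P$ of a label, let $V_i(P)$ be the maximum minus the minimum of $M_i$ over labels that begin with $P$.

We use the following concentration inequality (see Bobkov & Ledoux, 1997). There are absolute constants $C_1,c_1>0$ such that

$$\Pr(|F-\mathbb EF|\ge\tau)\le C_1e^{-c_1\tau}$$

for every function $F$ of independent standard exponential variables that is 1-Lipschitz in the Euclidean norm.

**Lemma 11.** *There are constants $C_2,c_2>0$ such that, for a stage $i$ at distance $t$, a prefix $P$ of length $l<n$ and $\tau\ge0$,*

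$$\Pr\bigl(V_i(P)\ge\tau\sigma\theta^{s_t+l}\bigr)\le C_2e^{-c_2\tau}.$$

*Proof.* Let $z$ and $z'$ begin with $P$. At each stage, say at distance $t'$, leave free the bonuses of cells strictly inside the cell with prefix $0^{s_{t'}}P$. Fix all other bonuses.

Both $M_i(z)$ and $M_i(z')$ are minima of affine functions of the free bonuses. The squared norm of each coefficient vector is at most

$$\sum_{j=0}^{h-t}2^j\sum_{k>s_{t+j}+l}\sigma^2\theta^{2k}=O\bigl(\sigma^2\theta^{2(s_t+l)}\bigr).$$

Here we used $s_{t+j}\ge s_t+aj-1$ and $2\theta^{2a}<1$.

Consider the map that adds $z'-z$, digit by digit modulo $b$, to every label beginning with $P$, and fixes all other labels. It preserves $d$ and takes $z$ to $z'$. Applied at every stage, it permutes the free bonuses of the allowed states within each depth. Thus $M_i(z)$ and $M_i(z')$ have the same conditional mean. Concentration now gives constants $C',c'>0$ with

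$$\Pr\bigl(|M_i(z)-M_i(z')|\ge\tau\sigma\theta^{s_t+l}\bigr)\le C'e^{-c'\tau}.\tag{4}$$

For each extension of $P$ by $r\ge1$ digits, compare that prefix with its parent prefix, padding both with zeros to form labels. Apply (4) to this pair, with $l+r-1$ in place of $l$ and $r\tau$ in place of $\tau$. For large $\tau$ the total failure probability is at most

$$\sum_{r\ge1}b^rC'e^{-c'r\tau}=O(e^{-c'\tau}).$$

If no comparison fails, summing along prefixes gives $V_i(P)<2\tau\sigma\theta^{s_t+l}/(1-\theta)^2$. Adjusting the constants proves the lemma. ∎

### 6.2 Lower Bound

**Theorem 12.** *For every $0<\delta<1/2$ there is a constant $C$ with the following property. Let $D=2^{h+1}-1$ be sufficiently large, $\lambda\ge C\log\log D$ and $m\ge C\log D$. On the perturbed pipeline above, every exact algorithm makes $\Omega(D^{1+\gamma(1/2-\delta)})$ queries in expectation.*

*Proof.* For each label $z$, let $y^z$ be a lightest assignment that gives the root label $z$. Its excess is at most $V_{\mathrm{root}}$ of the empty prefix. By Lemma 11 the expected excess is $O(\sigma)$, which is at most $L$ for large $D$.

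Consider a stage $i$ at distance $t\ge1$. Suppose that $V_i(P)<\frac12L\theta^{s_t+l}$ for every prefix $P$ of $z$ of length $l<n$. Then $z$ is the unique minimizer of

$$z'\mapsto M_i(z')+\tfrac12L\theta^{s_t}d(z,z').$$

In that case, if the parent of $i$ has label $z$ in $y^z$, so does $i$.

By Lemma 11, the probability that this condition fails somewhere on the path to a given leaf is at most $hnC_2e^{-c_2\lambda/2}$. This is at most $1/4$ when $C$ is large. Let $B_z$ be the set of leaves that have label $z$ in $y^z$. We have shown that $\mathbb E|B_z|\ge\frac34\,2^h$.

Fix the bonuses and the random choices of the algorithm, and let $x^*$ be its output. Say that it *inspects* $(j,z)$ if some query uses, for leaf $j$, a cell contained in the cell with prefix $0^{s_h}z0$. A query inspects at most two pairs.

Let $U_z$ be the set of leaves $j\in B_z$ such that $(j,z)$ is not inspected and $x_j^*$ does not have label $z$. At these leaves, remove the surcharge from all states with prefix $0^{s_h}z0$. The new pipeline is regular, because the surcharge still takes values in $\{0,\alpha\}$ and depends only on the first $s_h+n+1$ digits.

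No query made by the algorithm changes its answer. Indeed, a queried cell that meets a modified cell contains the whole cell with prefix $0^{s_h}z$. It therefore contains states with the same label that already paid no surcharge.

So the algorithm returns $x^*$ on the new pipeline as well. The weight of $x^*$ is unchanged, while the weight of $y^z$ has dropped by $\alpha|U_z|$. Exactness implies $\alpha|U_z|\le\operatorname{exc}(y^z)$.

This holds for every $z$, and each leaf has only one label in $x^*$. The number of inspected pairs is therefore at least

$$\sum_z|B_z|-2^h-\sum_z\frac{\operatorname{exc}(y^z)}{\alpha}.$$

The choice of $n$ gives $L/\alpha\le2^h/4$. The expectation of the last expression is thus at least $2^h(b^n/2-1)$, which proves the theorem. ∎

## 7. Related Methods

### 7.1 Hierarchical Search

Coarse-to-fine dynamic programming (Raphael, 2001) repeatedly refines the cells along a lightest abstract path. Chatterjee and Russell (2011) extend it with abstraction over time. Hierarchical A\* (Holte, Perez, Zimmer, & MacDonald, 1996) and Switchback (Larsen, Burns, Ruml, & Holte, 2010) compute abstract distances on demand. These methods are exact and apply beyond regular pipelines. We have not determined their expected running times on perturbed chains. Theorem 12 applies to any extension of them to trees that obtains its weights from the queries of Section 6.

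The pruning in step 5 of anchored search is a min-marginal test, as used in structured prediction cascades (Weiss & Taskar, 2010). Here the threshold is chosen to preserve the optimum, and the anchors make it independent of $D$.

### 7.2 Merging of Optimal Paths

Cutting a chain where competing paths merge is an established idea. It underlies on-line Viterbi decoding (Šrámek, Brejová, & Vinař, 2007) and the barriers of Lember and Koloydenko (2010). Whiteley, Jones, and Domanski (2024) prove quantitative decay of boundary effects under a convexity condition. Dembin, Elboim, and Peled (2024) show in first-passage percolation that geodesics which stay close for a long time are likely to meet.

Section 5 shares with this work the idea that an optimal path attracts nearby competitors. Our argument asks only for merging at the current depth, and uses the noise at a bounded number of separated scales. This makes the estimate uniform in the number of states.

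## 8. Conclusion

We have determined how the width of HA\*LD grows on perturbed pipelines, and shown that on chains an exact search can avoid this growth. When derivations branch and $\lambda$ is at least a large multiple of $\log\log D$, polynomial width can be unavoidable.

The factor $\lambda^{O(\lambda)}$ is large, and we have not tested anchored search experimentally. We do not know whether this factor can be made polynomial, or whether the lower bound for trees holds with constant $\lambda$. For $\lambda$ of order $\log\log D$, our bounds on the number of expansions and queries for trees leave a gap between the width exponents $\gamma/2$ and $\gamma$.
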